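# Minimal Adjustments in Causal Diagrams: Enumeration in Near-Linear Time per Set

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal effect can often be identified by many different covariate adjustments. Textor and Liśkiewicz showed that the minimal ones can be listed with delay $O(n^3)$ in a diagram with $n$ variables and $m$ edges, and this was recently improved to $O(n(n+m))$. Both bounds allow for up to $n$ graph traversals per output. Here we give a randomized algorithm that produces the $k$-th minimal adjustment with delay $O(M\log^3 n\,\log(k+1))$, where $M\le n^2$ is the size of the moral graph after latent variables have been eliminated. For diagrams with bounded in-degree and local latent confounding, the time per adjustment is thus linear in $n$, up to factors logarithmic in the input and output size. The same bound holds for listing the minimal $s$-$t$-separators of any undirected graph of size $M$.

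## 1 Introduction and Motivation

Suppose we ask whether night work raises blood pressure, and we suspect confounding along the path

night work ← income → diet → weight → blood pressure.

Adjusting for any one of the three inner variables blocks this path. Which one to choose depends on matters that the diagram does not record, such as the cost and reliability of each measurement. Investigators therefore benefit from seeing all *minimal* adjustments, those from which no covariate can be spared. However, $r$ disjoint paths of the above kind already give $3^r$ of them. A listing algorithm is accordingly judged by its *delay*, the time between consecutive outputs.

Minimal adjustments are the minimal separators of an undirected graph derived from the diagram. Each separator suggests up to $n$ further ones, and computing one of these takes a traversal of the graph. Most suggestions may turn out to be repetitions. We show that all repetitions suggested by a separator can be recognized at roughly the cost of a single traversal.

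## 2 Contributions

Textor and Liśkiewicz [14, Theorem 5.3] obtained delay $O(n^3)$ for $X$-loop-free diagrams. Van der Zander, Liśkiewicz and Textor [16] removed the restriction on the diagram, and van der Zander, Mohammadi and Liśkiewicz [17] reduced the delay to $O(n(n+m))$. All three results build on Takata's algorithm [13], whose delay is $O(nM)$ on an undirected graph of size $M$. These are the best published bounds known to us.

Section 3 recalls the reduction to undirected graphs. Section 4 contains the structural results, and Section 5 turns them into algorithms. We address two problems.

*(1) Enumerating minimal adjustments.* Theorem 5.2 replaces the factor $n$ in Takata's bound by logarithmic factors. It covers arbitrary DAGs with multiple exposures, multiple outcomes and latent variables. In the following table, $\tilde O$ hides the factor $\log^3 n\log(k+1)$ for the $k$-th output.

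| Input | Earlier delay [13, 17] | New delay |
|---|---|---|
| DAG with bounded in-degree and local latent confounding (Section 3) | $O(n^2)$ | $\tilde O(n)$ |
| Arbitrary DAG | $O(n(n+m))$ | $\tilde O(M)$, where $M\le n^2$ |
| Undirected graph of size $M$ | $O(nM)$ | $\tilde O(M)$ |

The improvement has a price. Unlike the earlier algorithms, ours has a small error probability and needs memory that grows with the output. Its advantage also disappears once $\log k$ reaches about $n/\log^3 n$. For graphs of bounded degree, a simpler method avoids the factor $\log k$ (Proposition 5.5).

*(2) Recognizing a known component.* The enumeration reduces to the following question: after some vertices are deleted, is the component of a given vertex one that we have seen before? General connectivity oracles take time quadratic in the number of deleted vertices [7], and they do not name the resulting component. Our method takes time near-linear in a quantity whose sum over all deletions suggested by one separator is $O(M\log n)$.

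Several ingredients are borrowed. The rule for generating separators comes from [5, 12]; see also [2]. Detecting repetitions with a tree of earlier outputs is familiar from lattice construction [8]. Our hierarchy of forests is modeled on that of Duan and Pettie [3], although ours is defined by vertex degrees and is only good on average over the deletions. Sankowski [10] encoded reachability by the inverse of a random matrix, and searching with top trees is due to Alstrup et al. [1]. The new part is the test of Section 5.1 and the structure behind it.

## 3 Preliminaries

**Diagrams and adjustments.** Let $G$ be a DAG with $n$ vertices and $m$ edges. Let $X,Y,L$ be disjoint sets of exposures, outcomes and latent variables, with $X,Y\neq\emptyset$. A set $Z$ disjoint from $X\cup Y$ is an *adjustment* if $P(y\mid do(x))=\sum_z P(y\mid x,z)P(z)$ in all models compatible with $G$ [9]. It is *minimal* if no proper subset is an adjustment.

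A directed path from $X$ to $Y$ is *proper* if only its first vertex is in $X$. The other vertices of such paths and all their descendants are *forbidden*. Let $G'$ arise from $G$ by deleting the first edge of each such path. We use three known facts, in which ancestors are taken in $G'$.

1. $Z$ is an adjustment if and only if it contains no forbidden vertex and $d$-separates $X$ from $Y$ in $G'$. The forbidden vertices and $G'$ can be found in linear time [16].
2. If $Z$ $d$-separates $X$ from $Y$ in $G'$, then so does $Z\cap An(X\cup Y)$ [15].
3. A set $Z\subseteq An(X\cup Y)$ $d$-separates $X$ from $Y$ in $G'$ if and only if it separates them in the *moral graph* of $G'[An(X\cup Y)]$ [6]. This graph is formed by joining all pairs with a common child and dropping directions.

**Definition 3.1** (Separator Graph). Add to this moral graph a vertex $s$ adjacent to $X$ and a vertex $t$ adjacent to $Y$. Consider the components of the subgraph induced by $s$, $t$, $X$, $Y$, and the latent and forbidden vertices. Contract the components of $s$ and $t$ into $s$ and $t$. Delete every other such component after making its neighborhood a clique. The result is the *separator graph* $H$, and $M$ is its number of vertices plus edges.

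If $s$ and $t$ fall into the same component in this construction, no adjustment avoids $L$. Otherwise, the construction preserves separation by the remaining covariates. By facts 1–3, *the minimal adjustments avoiding $L$ are then exactly the minimal $s$-$t$-separators of $H$*. If $H$ has no $s$-$t$-path, the only solution is $\emptyset$. We may therefore assume that $H$ is connected and that $s,t$ are nonadjacent.

A vertex and its parents form a clique of the moral graph, and such a clique meets at most one deleted component. The neighborhoods of the deleted components thus have total size at most $n+m$, and $H$ can be built in time $O(n(n+m))$.

The deleted components contain only latent variables, because forbidden vertices are joined to $Y$ through forbidden vertices. Suppose that all in-degrees in $G$ are at most $d$, and that latent confounding is *local* in the sense that each deleted component has at most $d$ neighbors. Then both $M$ and the construction time are $O(d^2n)$.

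**Sides.** From now on we work in $H$. We write $N(B)$ for the set of vertices outside $B$ that have a neighbor in $B$. The *side* of a minimal separator $S$ is the component $B$ of $t$ in $H-S$; it satisfies $S=N(B)$. Let $B_0$ be the component of $t$ after deleting $s$ and $N(s)$. For a side $B$ and $v\in N(B)\setminus N(t)$, let $B^v$ be the component of $t$ in $H[B\setminus N(v)]$.

**Lemma 3.2** (cf. [5, 12]). *The sides are exactly the sets obtained from $B_0$ by repeated steps $B\mapsto B^v$.*

*Proof.* Let $C\ni s$ be connected with $t\notin C\cup N(C)$, and let $B'$ be the component of $t$ in $H-(C\cup N(C))$. Every vertex of $N(B')$ has neighbors in both $C$ and $B'$, so $B'$ is a side. Taking $C=\{s\}$ gives $B_0$. Taking $v$ together with the component of $s$ in $H-N(B)$ gives $B^v$.

Conversely, every side $B^*$ is contained in $B_0$. If $B^*\subsetneq B$ for a side $B$, some $v\in N(B)$ has no neighbor in $B^*$. Otherwise $N(B)\subseteq N(B^*)$, and minimality would force $B=B^*$. For this $v$ we have $B^*\subseteq B^v\subsetneq B$, and induction applies. □

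**Prim runs.** In a graph with distinct edge weights, a *Prim run* starts at one vertex and repeatedly *uses* the lightest edge leaving the set of visited vertices. The used edges form the *search tree*, a rooted subtree of the minimum spanning forest $F$. We need two standard properties.

- **(P1)** The ends of an edge outside $F$ are joined in $F$ by a path of lighter edges. An edge of $F$ that belongs to a subgraph also belongs to the minimum spanning forest of that subgraph.
- **(P2)** Let $T$ be a subtree of $F$, and call its first visited vertex its *entry*. Every later visited vertex of $T$ is reached by an edge of $T$. The used edges of $T$ form an initial part of the Prim run on $T$ from its entry.

Property (P2) holds because two subtrees of a forest have a connected intersection, and because the lightest available edge, if it lies in $T$, is also the lightest available edge of $T$.

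**Top trees.** A *cluster* of a tree is a subtree with at least one edge and at most two *boundary vertices*, which are its vertices incident with outside edges. For a single edge we regard both ends as boundary vertices. A *top tree* is a binary hierarchy of clusters. Its root is the whole tree, its leaves are the edges, and each inner cluster is the union of two children sharing one vertex. For a forest of size $N$, top trees of height $O(\log N)$ can be maintained with $O(\log N)$ time and cluster changes per edge insertion or deletion [1, Theorem 1].

**Vectors and randomness.** Vectors are indexed by the vertices of $H$ and have entries in a prime field $\mathbb F_q$. We write $\mathbf 1_x$ for a unit vector, $g(D)=\sum_{x\in D}g_x$, and $\langle f,g\rangle=\sum_x f_xg_x$. A nonzero polynomial of degree $d$ vanishes at a uniformly random point with probability at most $d/q$ [11].

## 4 Criteria for Recognizing a Side

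Throughout this section, $B$ is a side, $W\subseteq B\setminus\{t\}$, and $U=B\setminus W$. In the application, $W=N(v)\cap B$. We describe the component of $t$ in $H[U]$ by the course of a canonical search. We then show that certain weighted sums over the vertices visited by this search have short expressions.

### 4.1 States and Segments

A vertex $x$ has *level* $j$ if $2^{j-1}\le\deg_H(x)<2^j$. Let $V_j$ be the set of these vertices, and let $\ell=O(\log n)$ be the largest level. The level of an edge is the larger level of its ends. Fix edge weights $1,2,\dots,|E(H)|$ in order of nondecreasing level. For a vertex set $R$, let $H_j[R]$ be the graph on $R$ consisting of the edges of $H[R]$ of level at most $j$. Vertices of level above $j$ are isolated in this graph.

**Definition 4.1** (State). The *search on $U$* is the Prim run in $H[U]$ from $t$. On visiting a vertex, it scans that vertex's adjacency list in $H$ in a fixed order. It *probes* each neighbor not probed before, by asking whether it lies in $U$. A *state* is a nonempty initial part of the answer sequence of such a search, and the set searched is said to *reach* this state.

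The earlier answers determine the next probe, so the states form a binary decision tree. A complete answer sequence determines the component of $t$ in $H[U]$, and is determined by it.

A state determines the vertices $t=z_1,\dots,z_c$ visited up to its last probe and the edges $e_2,\dots,e_c$ by which they were reached. It also determines the scanned part $I$ of the adjacency list of $z_c$. The probed vertices form the set
$$Q=I\cup\bigcup_{i<c}N(z_i).$$
Let $Q^+\subseteq Q$ contain those with a positive answer. Then
$$U\text{ reaches the state}\iff U\cap Q=Q^+. \tag{1}$$

For $0\le j\le\ell$, let $b_j$ be the largest $i\le c$ such that $i=1$ or $e_i$ has level above $j$. Then $1=b_\ell\le\dots\le b_0=c$, so the *segments*
$$R_j=\{z_i: b_j\le i<b_{j-1}\},\qquad 1\le j\le \ell,$$
partition $\{z_1,\dots,z_{c-1}\}$. We ignore empty segments. Let $a_j$ and $a'_j$ be the first and last vertex of $R_j$.

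**Definition 4.2** (Stubs). The graph $H_j^+[U]$ arises from $H_j[U]$ by attaching pendant edges, called *stubs*, to each $u\in U\cap V_j$. Each stub ends in a new leaf and carries a vertex of $H$ as its *label*:

- One stub has label $u$ and a negative weight specific to $u$.
- For each neighbor $y$ of $u$ in $H$ of level below $j$, whether or not $y\in U$, one stub has label $y$ and weight $\operatorname{weight}(uy)-\frac12$.

For $U$ reaching the state, the *$j$-th run* is the Prim run in $H_j^+[U]$ from $a_j$, stopped on visiting $a'_j$. Put
$$\alpha_j=\mathbf 1_{a_j}+\mathbf 1_{a'_j}+\sum_{\text{used stubs }e}\mathbf 1_{\operatorname{label}(e)}.$$

The entries of $\alpha_j$ are nonnegative integers with sum at most $M+2$. We assume $q>M+2$.

**Lemma 4.3.** *Suppose that $U$ reaches the state.*

*(a) $R_j$ is a union of components of $H_{j-1}[U]$.*

*(b) Apart from stub leaves, the $j$-th run visits exactly $R_j$, in the original order. The run and $\alpha_j$ depend only on the state.*

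*(c) $\alpha_j$ vanishes on $U\setminus R_j$ and is nonzero somewhere in each component of $H_{j-1}[R_j]$.*

*Proof.* When an edge of level above $j$ is used, no edge of $H_j[U]$ leaves the visited set. Hence $\{z_i:i<b_j\}$ is a union of components of $H_j[U]$. Applying this to $j$ and $j-1$ gives (a).

It also shows that, for $b_j<i<b_{j-1}$, the edge $e_i$ is the lightest edge of $H_j[U]$ leaving $\{z_{b_j},\dots,z_{i-1}\}$. Pendant edges do not affect the order of the other edges, and the stubs at a vertex do not depend on $U$. This gives (b).

For (c), a used stub at $u$ with label $u$ clearly has its label in $R_j$. Consider a used stub at $u$ with label $y\in U\setminus\{u\}$. The run does not end with a stub, so it later uses an edge of $H$. The first such edge was already available when the stub was used, so it is at least as heavy as $uy$. Either it is $uy$, or $y$ had been visited before. In both cases $y\in R_j$.

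Finally, a component of $H_{j-1}[R_j]$ not containing $a_j$ is first entered at some vertex $y$ by an edge $uy$ of level exactly $j$. If $y\in V_j$, then $y=a'_j$ or the negative stub at $y$ is used next. Otherwise $u\in V_j$, and its stub with label $y$ is used before $uy$. In each case $\alpha_j$ is nonzero at $y$. □

### 4.2 Pieces of Spanning Forests

Deleting a vertex of high degree can break a spanning tree into many parts. We keep track of only some of them.

**Definition 4.4** (Pieces and Ports). Let $F_j$ consist of those trees of the minimum spanning forest of $H_j^+[B]$ that meet $V_j$, each rooted at a vertex of $V_j$. A child is *essential* if its subtree meets $V_j$. Let $C_j$ contain the edges that join a vertex of $W$ to its parent or to an essential child. A *piece* is a component of $F_j-C_j$ that avoids $W$. Its *ports* are its vertices incident with $C_j$.

A component of $F_j-C_j$ can meet $W$ only in its top vertex, and in that case none of its other vertices lies in $V_j$. Thus every vertex of $U\cap V_j$ lies in a piece, together with its stubs. By (P1), every piece is a subtree of the minimum spanning forest of $H_j^+[U]$.

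Our running times will be measured by
$$p(W)=\ell+|W|+\sum_{j=1}^{\ell}|C_j|.$$

**Lemma 4.5.** $\sum_{v\in N(B)}p(N(v)\cap B)=O(M\log n)$.

*Proof.* Fix $j$. For a vertex $w$ of $H$ in $F_j$, let $c(w)$ be its number of essential children. The edges to essential children form a forest whose leaves lie in $V_j$. Hence $\sum_w\max(c(w)-1,0)\le|V_j|$.

Each such $w$ lies in at most $\deg_H(w)<2^j$ of the sets $N(v)$. The sum of $|C_j|$ over all $v$ is therefore at most
$$\sum_w\deg_H(w)(1+c(w))\le 4|E(H)|+2^j|V_j|\le 8|E(H)|.$$
The last step holds because vertices of $V_j$ have degree at least $2^{j-1}$. Summing over $j$ and adding the terms $\ell+|W|$ proves the claim. □

The next lemma lets us find all pieces met by a run without following the run.

**Lemma 4.6.** *Suppose that $U$ reaches the state. Every piece of $F_j$ met by the $j$-th run contains $a_j$, $a'_j$, or a visited port.*

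*Proof.* Let $P$ be a piece, and let $f$ be an edge of $H_j^+[U]$ with exactly one end $x$ in $P$. All edges of $F_j$ leaving $P$ end in $W$, so $f\notin F_j$. By (P1), a path in $P$ of edges lighter than $f$ joins $x$ to a port. Consequently:

(∗) If, after visiting $x$, the run uses an edge at least as heavy as $f$, then it has visited a port of $P$.

Now suppose that the run meets $P$ and that $a_j,a'_j\notin P$. Let $f$ be the edge by which it first enters $P$, at $x$. If some later edge is heavier than $f$, we apply (∗).

Otherwise all later edges are lighter than $f$. Since $f$ was the lightest available edge when it was used, all later vertices are descendants of $x$ in the search tree. In particular, $a'_j$ is one. The tree path from $x$ to $a'_j$ leaves $P$ by a used edge $f'$, and we apply (∗) to $f'$. □

### 4.3 A Summation Formula

By Lemma 4.3, the vector $\alpha_j$ marks every component of $H_{j-1}[R_j]$. We now spread these marks over the entire segment by means of a linear system.

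Choose independent uniform values $\xi_e\in\mathbb F_q$ for the edges of $H$, and fix $j$. Let $A$ be the symmetric matrix with $A_{xy}=\xi_{xy}$ for edges $xy$ of level below $j$, and zeros elsewhere.

**Definition 4.7** (Blocks). Two vertices of a set $R$ lie in the same *block* of $R$ if they have the same level $i<j$ and are connected in $H_i[R]$. Vertices of level at least $j$ form singleton blocks. For a vector $g$, let $\Phi_R(g)$ be the vector $\varphi$ that vanishes outside $R$, has a constant value $\varphi_D$ on each block $D$, and satisfies
$$\varphi_D=(g+A\varphi)(D)\qquad\text{for all blocks }D. \tag{2}$$

**Lemma 4.8.** *Fix $R$ independently of $\xi$. With probability at least $1-2n^2/q$, system (2) is nonsingular and can be solved in time $O(M\ell+n\ell^2+n\log q)$. If $R=R_j$, this probability also covers the event that $\Phi_R(\alpha_j)$ is nonzero at every vertex of $R_j$.*

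*Proof.* The system has matrix $\mathrm{Id}-\bar A$, where $\bar A_{DD'}=\sum_{x\in D,\,y\in D'}A_{xy}$. Say that a block $D'$ of level $i<j$ is *above* a block $D$ of smaller level if both lie in one component of $H_i[R]$. At most one block per level is above $D$, and any two blocks above $D$ are comparable. Off-diagonal entries of $\bar A$ occur only between comparable blocks.

Gaussian elimination in order of increasing level preserves this pattern. It therefore takes $O(\ell^2)$ operations and one inversion per block, and an inversion costs $O(\log q)$. The blocks and their order are found in time $O(M\ell)$. The elimination succeeds if all leading principal minors are nonzero. These minors are polynomials in $\xi$ of degree at most $n$ with constant term $1$.

Now let $R=R_j$, and let $\bar\alpha$ list the block sums of $\alpha_j$. As a power series in $\xi$, the solution is $\sum_i\bar A^i\bar\alpha$. By Lemma 4.3(c), each block $D$ is joined by a path of blocks to a block $D_0$ with $\bar\alpha_{D_0}\ne0$. Take a shortest such path and edges of $H$ realizing it. The product of their variables has coefficient $\bar\alpha_{D_0}$ in the entry for $D$. Hence the numerator of that entry in Cramer's rule is a nonzero polynomial of degree at most $n$.

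In total, at most $2n$ nonzero polynomials of degree at most $n$ must not vanish. □

**Theorem 4.9** (Summation Formula). *Suppose that $U$ reaches the state and that the systems for $B$ and $R_j$ are nonsingular. For any vector $g$, put*
$$\psi=\Phi_{R_j}(\alpha_j),\quad \rho=\alpha_j+A\psi,\qquad \varphi=\Phi_B(g),\quad \sigma=g+A\varphi .$$
*Call a block of $R_j$ of level $i<j$ affected if it lies in a tree of $F_i$ that meets $W$. Then*
$$\langle\psi,g\rangle=\langle\alpha_j,\varphi\rangle-\sum_{w\in W}\rho_w\varphi_w+\sum_{D\text{ affected}}\psi_D\,\bigl(\sigma(D)-\varphi_D\bigr). \tag{3}$$
*Each affected block of level $i$ is a union of sets $P\cap V_i$, where $P$ ranges over some of the pieces of $F_i$ that have a port.*

Note that $\psi$ and $\rho$ depend only on the state, whereas $\varphi$ and $\sigma$ depend only on $B$ and $g$.

*Proof.* Each block $D$ of $R_j$ lies within a block of $B$, so $\varphi$ has a constant value $\varphi_D$ on it. By Lemma 4.3(a) and (c), $\rho$ vanishes on $U\setminus R_j$. Since $\rho(D)=\psi_D$ and $\varphi$ vanishes outside $B$, we get
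$$\langle\rho,\varphi\rangle=\sum_D\psi_D\varphi_D+\sum_{w\in W}\rho_w\varphi_w,$$
where $D$ ranges over all blocks of $R_j$. The symmetry of $A$ gives
$$\langle\psi,g\rangle=\langle\psi,\sigma\rangle-\langle A\psi,\varphi\rangle=\sum_D\psi_D\,\sigma(D)-\langle\rho,\varphi\rangle+\langle\alpha_j,\varphi\rangle .$$
This is (3) with the last sum taken over all blocks.

By Lemma 4.3(a), the blocks of $R_j$ are blocks of $U$. An unaffected block is a singleton of level at least $j$, or it has level $i<j$ and lies in a component of $H_i[B]$ that avoids $W$. In both cases it is also a block of $B$. Then $\sigma(D)=\varphi_D$ by (2), and its term vanishes.

For the last claim, every vertex of $U\cap V_i$ lies in a piece of $F_i$. Each piece is connected in $H_i^+[U]$, so its vertices of level $i$ lie in one block of $U$. A piece in a tree that meets $W$ has a port. □

## 5 Algorithmic Applications

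We use a random access machine with constant-time arithmetic. As usual, its words are long enough to address the memory in use, which here means $\Omega(\log(nk))$ bits once $k$ outputs are stored.

**Problem 5.1** (LIST-MINIMAL-ADJUSTMENTS).

**Input** An arbitrary DAG $G$ and disjoint vertex sets $X,Y,L$.

**Output** Every minimal adjustment that avoids $L$, exactly once.

**Theorem 5.2** (Listing in near-linear time per set). *There is a randomized algorithm that, with probability at least $1-1/n$, solves* LIST-MINIMAL-ADJUSTMENTS *within the following bounds. After constructing $H$, it produces the $k$-th output, or reports that the list has ended, with delay*
$$O\bigl(M\log^3n\,\log(k+1)\bigr).$$
*Up to that point it uses $O(kM\log^2n)$ words of memory. The same holds for listing the minimal $s$-$t$-separators of any undirected graph with at most $n$ vertices and size $M$.*

The proof has two steps. We first test whether a set reaches a given state, and then use such tests to search among the sides found so far.

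### 5.1 Testing a State

In addition to $\xi$, choose two independent uniform vectors $h$ and $r$. Call $\xi$ *good* for a side or a state if the conclusions of Lemma 4.8 hold for that side, or for the segments of that state, for all $j$.

**Lemma 5.3.** *For good $\xi$, a table for a side $B$ can be built in time $O(M\log^3n+n\log n\log q)$. The same holds for a state, given a set that reaches it. From the two tables and $W$, one can test in time $O(p(W)\log^2n)$ whether $U=B\setminus W$ reaches the state. If it does, the test accepts. Otherwise it accepts with probability at most $2/q$ over $h$ and $r$.*

*Proof.* **The table of a side.** Define $g'_z=r_z\,h(N(z)\cap B)$. For each $j$ we store:

- the forest $F_j$, its lists of essential children, a preorder numbering, and top trees;
- for each cluster and each of its boundary vertices, the edge list of the Prim run on that cluster from that vertex;
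- for both $g=h$ and $g=g'$, the vectors $\varphi$ and $\sigma$ of Theorem 4.9;
- prefix sums of $\varphi_{\operatorname{label}(e)}$ over the stubs $e$ in each of the edge lists;
- for each $i<j$, prefix sums of $\sigma$ over $V_i$ in the preorder of $F_i$, with a pointer from each position to the next vertex of $V_i$.

We also store prefix sums of $h$, restricted to $B$, along each adjacency list of $H$. The edge lists have total length $O(M\log n)$ per level and are computed with a heap. Together with Lemma 4.8, this gives the time bound.

**The table of a state.** For each segment we store $a_j$, $a'_j$, the vectors $\psi_j=\psi$ and $\rho$, and the block of each vertex. We also store the used edges and visiting times of the $j$-th run. For each vertex of $R_j$, we store pointers to its ancestors at distances $1,2,4,\dots$ in the search tree of that run. Put
$$\mu=\sum_j\psi_j,\qquad \nu_x=[x\in I]+\sum_{z\in N(x)}\mu_zr_z ,$$
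where $[x\in I]$ is $1$ or $0$. Finally we store $z_c$, $|I|$, $\nu$, $\langle\mu,h\rangle$ and $\sum_{x\in Q^+}\nu_xh_x$.

The support of $\mu$ is exactly $\{z_1,\dots,z_{c-1}\}$. Thus $\nu_x$, as a polynomial in $r$, is nonzero if and only if $x\in Q$.

**Evaluating the last two terms of (3).** Assume for now that $U$ reaches the state. Compute the sets $C_i$, and sort the ends of the preorder intervals of the subtrees below their edges. This divides the trees containing these edges into $O(|C_i|)$ intervals, each within one component of $F_i-C_i$. A component is a piece if and only if its top vertex is outside $W$. We can now find the piece containing a given vertex, if there is one, in time $O(\log n)$.

The prefix sums yield $\sigma(P\cap V_i)$ for all pieces $P$ with a port, together with a representative of $P\cap V_i$ when this set is nonempty. Looking up the representatives in the state's table groups these sets into the affected blocks. This gives the last term of (3). The sum over $W$ is computed directly. The time is $O(p(W)\log n)$ for each $j$.

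**Evaluating $\langle\alpha_j,\varphi\rangle$.** Apart from the values at $a_j$ and $a'_j$, we need a sum over the used stubs, all of which lie in pieces of $F_j$. Inspect $a_j$, $a'_j$ and all ports. By Lemma 4.6, this yields a visited vertex in every piece met by the run.

By (P2), the search-tree ancestors of such a vertex stay in its piece up to the entry of the piece, and lie outside it from then on. Binary search over the ancestors therefore finds each entry in time $O(\log^2n)$.

Mark the edges of $C_j$, and mark one edge of $F_j$ at each entry. In the top trees containing marked edges, split all inner clusters that contain a marked edge. This partitions the edges of the underlying trees into $O((|C_j|+1)\log n)$ clusters. Each is a single marked edge or contains no marked edge. In particular, the edges of every piece met by the run are partitioned into such clusters.

Consider one of these clusters that lies in a piece and contains a visited vertex. We claim that its entry is a boundary vertex. If its entry is also the entry of the piece, it is an end of a marked edge, and the claim follows. Otherwise, by (P2), it was reached by an edge of the piece that lies outside the cluster.

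The entry of the cluster is thus its earliest visited boundary vertex. By (P2), the used edges of the cluster form a prefix of the corresponding stored list. Binary search finds this prefix, and the stored sum gives its contribution. Clusters without a visited boundary vertex contribute nothing. The time is $O((|C_j|+1)\log^2n)$.

**The test.** We carry out these steps whether or not $U$ reaches the state; their time bounds hold in either case. Let $\Lambda(g)$ be the sum of the values obtained for the right side of (3) over all segments. The total time is $O(p(W)\log^2n)$.

Which table entries are added, and with which coefficients, does not depend on $g$, $h$ or $r$. Moreover, $\varphi$ and $\sigma$ are linear in $g$. Hence $\Lambda$ is a linear functional that is independent of $h$ and $r$. By Theorem 4.9, it equals $\langle\mu,\cdot\rangle$ if $U$ reaches the state. We accept if and only if
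$$\Lambda(h)=\langle\mu,h\rangle \tag{4}$$
and
$$\Lambda(g')+h(I\cap B)-\sum_{w\in W}\nu_wh_w=\sum_{x\in Q^+}\nu_xh_x. \tag{5}$$

If $\Lambda\ne\langle\mu,\cdot\rangle$, then $U$ does not reach the state, and (4) holds with probability $1/q$.

If $\Lambda=\langle\mu,\cdot\rangle$, then (4) holds, and $\Lambda(g')+h(I\cap B)=\sum_{x\in B}\nu_xh_x$. The difference of the two sides of (5) is then
$$\sum_{x\in Q}\bigl([x\in U]-[x\in Q^+]\bigr)\,\nu_xh_x .$$
By (1), this is the zero polynomial in $h,r$ exactly when $U$ reaches the state. Its degree is at most two, which proves the lemma. □

### 5.2 Listing the Sides

**Lemma 5.4.** *There is a fixed ordering of the sides such that, for any $K\ge2$, the first $K$ sides (or all, if there are fewer) can be computed in time $O(KM\log^3n\log K)$, with failure probability at most $1/(nK)$.*

*Proof.* We first describe the algorithm under the assumption that every test is answered correctly.

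Start with $B_0$ and process the sides in order of discovery. To process $B$, build its table and consider all $v\in N(B)\setminus N(t)$ in a fixed order. Decide, as explained below, whether $B^v$ has been found before. Only if it has not, compute it by a traversal and record it. Stop when $K$ sides have been found or all found sides have been processed. Lemma 3.2 gives correctness, and the order of discovery does not depend on $K$.

**The dictionary.** Store the complete answer sequences of the known sides in a binary prefix tree, and suppress all non-root nodes with a single child. The resulting tree $\mathcal T$ has $O(K)$ nodes and maximum degree three. Each non-root node is a state, and we keep its table. Inserting a side takes one explicit search, one walk down $\mathcal T$, and at most two new tables.

We also maintain a top tree of $\mathcal T$. Each cluster records those of its edges that are incident with its boundary vertices. There are at most six, and they are obtained from the two children in constant time.

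**Lookup.** Let $W=N(v)\cap B$ and $U=B\setminus W$. The side $B^v$ is known if and only if $U$ reaches a leaf of $\mathcal T$. Suppose it does. We descend the top tree, keeping a cluster that contains the edge into that leaf.

Let $x$ be the node shared by the two child clusters. Test whether $U$ reaches a child of $x$ in $\mathcal T$. The path from $x$ to the desired leaf starts with the edge to that child, or with the edge to the parent of $x$ if no child is reached. This path lies in the current cluster and does not return to $x$, so it lies in a single child cluster. Its first edge tells us which one.

After $O(\log K)$ tests we arrive at a single edge. We report that $B^v$ is known if the lower end of this edge is a leaf and $U$ reaches it. In every other case, including a descent that cannot be continued, $B^v$ is new.

**Time.** Choose a prime $q$ between $\gamma(nK)^4$ and $2\gamma(nK)^4$, for a sufficiently large constant $\gamma$. Random sampling finds one in time polylogarithmic in $nK$, with failure probability at most $1/(2nK)$.

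By Lemmata 4.5 and 5.3, all lookups for one side together take time
$$O(\log K)\sum_{v\in N(B)} O\bigl(p(N(v)\cap B)\log^2n\bigr)=O(M\log^3n\log K).$$
Each of the $O(K)$ tables and insertions fits within the same bound.

**Errors.** The execution with correct answers is deterministic. It involves $O(K\ell)$ linear systems and $O(Kn\log K)$ tests. The actual execution agrees with it unless $\xi$ is not good for one of these systems or one of these tests errs. We abort on a zero pivot. By Lemmata 4.8 and 5.3, the probability of a deviation is
$$O(K\ell n^2+Kn\log K)/q\le 1/(2nK). \qquad\square$$

*Proof (of Theorem 5.2).* By Section 3, it suffices to list $N(B)$ for all sides $B$. Run Lemma 5.4 for $K=2,4,8,\dots$ until a run returns fewer than $K$ sides. The probability that any run fails is at most $\sum_{i\ge1}1/(n2^i)=1/n$.

Output the results of the first run immediately. For $K\ge4$, hold back results number $K/2+1,\dots,K$, and release them at regular intervals during the run for $2K$. That run takes time $O(KM\log^3n\log K)$, so intervals of length $O(M\log^3n\log K)$ suffice. Results still held back when that run ends are released at once, as are the new results of the final run.

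The first two runs take time $O(M\log^3n)$, and a result held back from run $K$ has index $k>K/2$. This proves the delay bound. At the time of the $k$-th output we store $O(k)$ tables, each of $O(M\log^2n)$ words. □

When all degrees are small, one can afford to delete edges individually, and a standard data structure replaces the search in $\mathcal T$.

**Proposition 5.5.** *If $H$ has maximum degree $\Delta$, the task of Lemma 5.4 can be performed in expected time $O(K\Delta M\log^2n)$.*

*Proof.* To process $B$, insert $H[B]$ into the dynamic connectivity structure of [4], which maintains a spanning forest in amortized time $O(\log^2n)$ per edge update. Keep the sum of $h$ for each tree of this forest. For each $v$, delete the edges incident with $N(v)\cap B$, read off $h(B^v)$, and restore the edges. This takes $O(\sum_w\deg_H(w)^2)=O(\Delta M)$ updates per side.

Known sides are recognized by looking up $h(B^v)$ in a hash table. Two distinct sides have the same value with probability $1/q$, and only $O(nK^2)$ pairs matter. □

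## 6 Conclusion

All $K$ minimal adjustments of a causal diagram can be listed in time $KM$ times logarithmic factors, once the separator graph of size $M$ has been built. Since the algorithm works on arbitrary undirected graphs, it also applies to other identification problems that reduce to minimal separators, such as those in [16, 17].

Three questions remain open. Can the factor $\log k$ be removed in general? Can a comparable delay be achieved deterministically and in polynomial space? Finally, can $M$ be replaced by $n+m$ when a sparse diagram has a dense separator graph?
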